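# Generalized Ky Fan Inequality Problems That Are Solvable for Every Constraint Map

Claude

*Autonomous unpublished manuscript*

**Abstract** We characterize the trifunctions, among those with a closed nonnegativity set, for which the generalized Ky Fan inequality problem has a strong solution under every continuous constraint map with closed convex values. If the parameter map also ranges over all upper semicontinuous maps with compact convex values, the condition is diagonal quasiconvexity. If the parameter map is prescribed, the condition is topological. Let the decision set have finite dimension $n$, and let the sets of supporting prices have dimension at most $d$. For $n\ge 2d+3$, solvability holds exactly when the price graph projects essentially onto the decision set, and it implies that solutions can be continued along every path of constraint maps. For every $d$, both assertions fail when $n=2d+2$. When feedback variables are allowed, a stable form of the criterion is exact in every locally convex space. With no bound on $d$, solvability for all constraint maps is undecidable for semialgebraic data in dimension 13.

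**Keywords** Generalized Ky Fan inequality problems · Strong solutions · Necessary and sufficient conditions · Essential maps · Stability

## 1 Introduction

The following data are fixed unless we say otherwise. The spaces $X,Y,Z$ are real, locally convex and Hausdorff, and $Z$ is ordered by a closed convex cone $C$. The set $E\subset X$ is compact and convex with more than one point, and $D\subset Y$ is nonempty and convex. The *parameter map* $T:E\to2^D$ is upper semicontinuous with nonempty compact values. Of the trifunction $f:E\times D\times E\to Z$ we assume only that $\{f\ge0\}$ is closed, as it is when $f$ is $(-C)$-continuous.

A *constraint map* is a continuous set-valued map whose values are nonempty closed convex subsets of $E$. For a constraint map $S$ on $E$, the generalized Ky Fan inequality problem is to find $(x,y)$ with

$$x\in S(x),\qquad y\in T(x),\qquad f(x,y,u)\ge0\quad\forall u\in S(x).\tag{1}$$

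It descends from Fan's inequality [1].

Fu [2] and Tan [3] treated problems of this kind when the dual cone $C^*$ has a weak* compact base. Hou, Gong and Yang [4] removed that assumption. They require $T$ to have convex values and $f(x,y,\cdot)$ to be properly $C$-quasiconvex in the sense of Ferro [5]. Other sufficient conditions use diagonal quasiconvexity [6, 7] or contractible values [8], and homological spanning conditions play a similar role in game theory [9]. Stability is studied in [4] and, recently, in [10].

The existence theorem of [4] concludes that (1) is solvable for *every* constraint map. We ask exactly which data have this property. The closest converse results known to us concern constraints that do not move: John's theorem on Minty inequalities [11] and Tian's transfer conditions [12].

If $T$ also ranges over all convex-valued parameter maps, a short argument shows that diagonal quasiconvexity is necessary (Theorem 3.1). For optimization problems, this means that Ferro's condition cannot be weakened.

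The main case is that of a prescribed $T$. Here $y$ can compensate for a lack of convexity, much as Lindahl prices bring different agents to agree. We attach to $(f,T)$ a compact set $\Gamma$, the graph of its supporting prices. A degree-type argument gives solutions when $\Gamma$ projects essentially onto $E$. Our main result, Theorem 3.3, is the converse when $\dim E=n\ge2d+3$, where $d$ bounds the dimension of the price sets. This bound is sharp for every $d$ (Theorem 3.4). Below it we obtain only a less explicit exact criterion (Theorem 3.2), and no algorithmic criterion exists in general (Theorem 3.5).

The use of duality and the suspension theorem to remove an intersection comes from homotopical intersection theory [13, 14]. In our setting the set to be avoided is merely compact, and its fibers may jump. The failure for $n=2$ resembles the one found by Jiang in fixed-point theory [15]. Our undecidability result rests on [16], which Franek and Krčál [17] used in a similar way for robust solvability of equations.

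Section 2 contains definitions and tools. The criteria are proved in Sect. 3 and specialized in Sect. 4. Section 5 examines when existence implies stability.

## 2 Preliminaries

A map $g$ on a convex set is *properly $C$-quasiconvex* iff each $x\in[u_1,u_2]$ satisfies $g(x)\le g(u_1)$ or $g(x)\le g(u_2)$. We write $I=[-1,1]$, $B$ for the closed unit ball of $\mathbb R^n$, and $\dim$ for covering dimension.

We shall use a standard fact. Let $\ell(w,u)$ be continuous and affine in $u$, and suppose that for each $w$ it is negative at some $u\in E$. Then $w\mapsto\{u\in E:\ell(w,u)\le0\}$ is a constraint map.

**Definition 2.1** Let $j\ge0$. The pair $(f,T)$ is *$j$-solvable* iff, for every constraint map $S$ on $E\times I^j$ and every continuous $\sigma:E\times I^j\to I^j$, there is $(x,y,t)$ with

$$t=\sigma(x,t),\quad x\in S(x,t),\quad y\in T(x),\quad f(x,y,u)\ge0\quad\forall u\in S(x,t).\tag{2}$$

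Thus $0$-solvability means that (1) is solvable for every constraint map. The feedback variable $t$ may represent the actions of other agents.

We say that $S_\alpha\to S$ *uniformly* iff, for each neighborhood $V$ of $0$, eventually $S_\alpha(w)\subset S(w)+V$ and $S(w)\subset S_\alpha(w)+V$ for all $w$. The next lemma follows the argument of [4, Theorem 5.1].

**Lemma 2.1** *Let $(T_\alpha,S_\alpha,\sigma_\alpha)\to(T,S,\sigma)$ uniformly, and let $(x_\alpha,y_\alpha,t_\alpha)$ solve (2) for $(T_\alpha,S_\alpha,\sigma_\alpha)$. Then a subnet converges to a solution for $(T,S,\sigma)$.*

*Proof* The graphs of $T$ and $S$ are compact. Hence a subnet converges to some $(x,y,t)$ satisfying the first three conditions of (2). Let $u\in S(x,t)$. By lower semicontinuity and uniform convergence, each neighborhood of $u$ eventually meets $S_\alpha(x_\alpha,t_\alpha)$. So $(x,y,u)$ lies in the closed set $\{f\ge0\}$. □

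**Lemma 2.2** *If $(f,T)$ is $j$-solvable, so is its restriction to every polytope in $E$. Conversely, $(f,T)$ is $j$-solvable if every polytope in $E$ is contained in one on which the restriction is $j$-solvable.*

*Proof* Let $E_0\subset E$ be a polytope. By Tietze's theorem there is a continuous retraction of $E$ onto $E_0$. Composing with it extends data $(S,\sigma)$ from $E_0$ to $E$. Every solution of the extended problem has $x\in E_0$. This proves the first assertion.

Conversely, let $(S,\sigma)$ be given on $E\times I^j$, and let $V$ be a convex symmetric neighborhood of $0$. Cover $E\times I^j$ by finitely many open sets, on the $i$th of which $S$ is $V$-close to a fixed polytope $A_i\subset E$. For a subordinate partition of unity $(\theta_i)$, the constraint map $S_V(w)=\sum_i\theta_i(w)A_i$ is $V$-close to $S$. Its values lie in a single polytope, so (2) is solvable for $(S_V,\sigma)$. Apply Lemma 2.1. □

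When $E$ has finite dimension $n$, we choose affine coordinates in which $E\subset\mathbb R^n$ and $B\subset\operatorname{int}E$.

**Definition 2.2** A point $x\in E$ is *satiated* iff $f(x,y,\cdot)\ge0$ on $E$ for some $y\in T(x)$. An interior point that is not satiated is called *regular*. The set $N(x)$ of *supporting prices* consists of the unit vectors $p$ for which some $y\in T(x)$ satisfies

$$f(x,y,u)\ge0\quad\text{for all }u\in E\text{ with }\langle p,u-x\rangle\le0.\tag{3}$$

Put $\Gamma_x=N(x)$ if $x$ is regular, and $\Gamma_x=B$ otherwise. The *price graph* is $\Gamma=\{(x,p):x\in E,\ p\in\Gamma_x\}$.

The set $\Gamma$ is compact. Indeed, the nonregular points form a closed set because the graph of $T$ is compact. At an interior point it suffices to check (3) when $\langle p,u-x\rangle<0$, and this condition passes to limits.

**Definition 2.3** Let $k\ge0$. The price graph is *$k$-essential* iff every continuous $s:\Gamma\times I^k\to\mathbb R^{n+k}$ satisfying

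$$s(x,p,v)=(x,v)\quad\text{whenever }(x,v)\in\partial(E\times I^k)\tag{4}$$

has a zero. It is *essential* iff it is $0$-essential, and *stably essential* iff it is $k$-essential for all $k$.

For $k=0$ this is the classical notion of an essential map onto a cell, applied to the projection $\Gamma\to E$. If $s$ satisfies (4) and has no zero, then

$$(x,p,v,v')\mapsto\big((1-|v'|)s(x,p,v)+|v'|(x,v),\ v'\big)\tag{5}$$

has the same two properties with $k+1$ in place of $k$.

**Lemma 2.3** *Let $W$ be a compact metric space with $\dim W\le m$, let $\mathcal B$ be a Banach space, and let $\Omega\subset W\times\mathcal B$ be open with nonempty $(m-1)$-connected fibers $\Omega_w$. Then every continuous selection of $w\mapsto\Omega_w$ on a closed subset of $W$ extends to a continuous selection on $W$.*

This is a case of Michael's finite-dimensional selection theorem [18, Theorem 1.2]. The space $\Omega$ is completely metrizable, and $w\mapsto\{w\}\times\Omega_w$ is lower semicontinuous with values closed in $\Omega$. The values are equi-locally contractible, since small product neighborhoods meet them in convex sets.

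**Lemma 2.4** *Let $d\ge0$, $m\ge2d+3$ and $l\ge4$. Let $K\subset\mathbb R^m$ be either a compact convex set or a compact subset of the unit sphere with $\dim K\le d$. Let $\mathcal M$ be the space of continuous maps $K\times I^l\to\mathbb R^{m+l}\setminus\{0\}$ whose last $l$ coordinates at $(p,v)$ equal $v$ whenever $v\in\partial I^l$. Define*

$$\iota:\mathbb R^m\setminus K\to\mathcal M,\qquad\iota(z)(p,v)=(z-p,v).$$

*Then every homotopy fiber of $\iota$ is nonempty and $(m-1)$-connected.*

*Proof* The case $K=\emptyset$ is trivial. Otherwise put $U=\mathbb R^m\setminus K$. We claim that $U$ is $(m-d-2)$-connected. For convex $K$ we have $U\simeq\mathbb S^{m-1}$.

In the other case, $U$ is the union of the open sets $\mathbb R^m\setminus[1,\infty)K$ and $\mathbb R^m\setminus[0,1]K$. The first is star-shaped and the second is homotopy equivalent to $\mathbb S^{m-1}$. Their intersection is homotopy equivalent to $\mathbb S^{m-1}\setminus K$, which is connected because $d\le m-3$. Thus $U$ is simply connected. Alexander duality gives $\widetilde H_i(U)\cong\check H^{m-1-i}(K)=0$ for $i\le m-d-2$, and the Hurewicz theorem proves the claim.

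Since $2(m-d-2)\ge m-1$, the Freudenthal suspension theorem shows that

$$\pi_i(U)\to\pi_i^s(U)\quad\text{is bijective for }i<m\text{ and surjective for }i=m.\tag{6}$$

Write $\mathcal M=C(K,\Lambda)$, where $\Lambda$ is the corresponding space of maps on $I^l$. Restriction to $\partial I^l$ fibers $\Lambda$ over a convex set, so $\Lambda$ is homotopy equivalent to the $l$-fold loop space of $\mathbb S^{m+l-1}$. Under this equivalence, $z\mapsto(v\mapsto(z,v))$ is the suspension map on $\mathbb S^{m-1}$. Hence

$$\pi_i(\mathcal M)=[\mathbb S^{i+l}\wedge K_+,\ \mathbb S^{m+l-1}].$$

For $i\le m$ this is the stable group $\{\mathbb S^i\wedge K_+,\mathbb S^{m-1}\}$, because $i+l+m\le2(m+l-1)-2$.

Spanier–Whitehead duality [19] states that $(z,p)\mapsto(z-p)/|z-p|$ induces an isomorphism

$$\pi_i^s(\mathbb R^m\setminus K)\cong\{\mathbb S^i\wedge K_+,\mathbb S^{m-1}\}$$

for compact polyhedra $K$. This statement and the preceding stability statement extend to all compact $K$ by taking direct limits over polyhedral neighborhoods. Thus, for $i\le m$, the map $\iota_*$ is (6) followed by an isomorphism. The exact sequence of a homotopy fiber gives the result. □

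## 3 Existence of Solutions

We first let both maps vary. As in [4], let $M$ be the set of pairs $(T,S)$ in which $T$ is a parameter map with convex values and $S$ is a constraint map on $E$. Put

$$P(x,y)=\{u\in E:f(x,y,u)\notin C\}.$$

**Theorem 3.1** *Problem (1) is solvable for every $(T,S)\in M$ if and only if*

$$x\notin\operatorname{co}P(x,y)\qquad\forall(x,y)\in E\times D.\tag{7}$$

*Proof* (I) Suppose that $x_0=\sum_i\lambda_iu_i$ is a convex combination of points of $P(x_0,y_0)$. Then all the $u_i$ lie in $P(x,y_0)$ for $x$ near $x_0$. On $E$ the weak and the given topologies agree. So there is a continuous linear map $\ell$ from $X$ to a Euclidean space such that this holds whenever $|\ell(x-x_0)|\le1$. Take $T\equiv\{y_0\}$ and

$$S(x)=\{u\in E:\langle\ell(x-x_0),\ell(u-x_0)\rangle\le1\}.$$

The inequality is strict at $u=x_0$, so $(T,S)\in M$. Each $S(x)$ contains some $u_i$, because $\sum_i\lambda_i\ell(u_i-x_0)=0$. If $x\in S(x)$, then $|\ell(x-x_0)|\le1$, and that $u_i$ belongs to $P(x,y_0)$. So (1) has no solution.

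(II) Assume (7), and suppose that (1) has no solution for some $(T,S)\in M$. Let $G$ be the graph of $T$. The set $O=\{(x,y)\in G:S(x)\cap P(x,y)\ne\emptyset\}$ is open in $G$ and contains every point of $G$ with $x\in S(x)$. By compactness, there is an open convex symmetric neighborhood $V$ of $0$ such that $O$ contains the closed set

$$F=\{(x,y)\in G:x\in S(x)+\overline V\}.$$

At each $(x,y)\in G$ choose a point of $S(x)$, lying in $P(x,y)$ if $(x,y)\in F$. Patching these choices with a sufficiently fine finite partition of unity gives a continuous map $s$ from $G$ into a polytope in $E$ such that

$$s(x,y)\in S(x)+V\ \text{ on }G,\qquad s(x,y)\in\operatorname{co}P(x,y)\ \text{ on }F.$$

Extend $s$ continuously to $E\times D$, with values in the same polytope. The map $(x,y)\mapsto\{s(x,y)\}\times T(x)$ is upper semicontinuous, has compact convex values, and has its range in a compact subset of $E\times D$. By Himmelberg's theorem [20] it has a fixed point. This point lies in $F$ and violates (7). □

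*Remark 3.1* Step (II) is the classical argument for abstract economies [6, 21]. It uses (7) only on the graph of $T$, where (7) follows from hypotheses (i) and (ii) of [4, Theorem 3.1]. Our addition is the necessity.

From now on $T$ is prescribed and need not have convex values. We first replace set-valued constraints by single-valued maps.

**Theorem 3.2** *Let $\dim E=n<\infty$ and $W=E\times I^j$. The pair $(f,T)$ fails to be $j$-solvable if and only if there is a continuous $Q:W\to\mathbb R^n\times\mathbb R^j$ such that*

$$Q(w)=w\ \text{ on }\partial W,\qquad Q(x,t)\notin\Gamma_x\times\{0\}\ \text{ on }W.\tag{8}$$

*Proof* (I) Suppose that (2) has no solution for $(S,\sigma)$. By Lemma 2.1, the same is true of $(\lambda S,\lambda\sigma)$ for $\lambda<1$ close to $1$. Replace $(S,\sigma)$ by such a pair. For $w=(x,t)$, let $\pi(w)$ be the point of $S(w)$ nearest to $x$. Then $r=(\pi,\sigma)$ maps $W$ continuously into $\lambda W$. Put $Q_R(w)=R(w-r(w))$.

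We claim that $Q_R$ satisfies the second condition of (8) for large $R$. Otherwise, along a sequence $R\to\infty$,

$$Q_R(w_R)=(p_R,0),\qquad(x_R,p_R)\in\Gamma,\qquad w_R\to w=(x,t),\qquad p_R\to p.$$

Then $w=r(w)$, so $t=\sigma(w)$ and $x\in S(w)\subset\operatorname{int}E$. The projection inequality $\langle p_R,u-\pi(w_R)\rangle\le0$ holds for $u\in S(w_R)$. By lower semicontinuity, $\langle p,u-x\rangle\le0$ for $u\in S(w)$. Either $x$ is satiated or $p\in N(x)$. In both cases we obtain a solution of (2), a contradiction.

For large $R$, the restriction of $Q_R$ to $\partial W$ is homotopic to the identity in the complement of $B\times\{0\}$: first shrink $r$ to $0$, then decrease $R$ to $1$. Inserting this homotopy in a thin collar of $\partial W$ gives (8).

(II) Let $Q=(q,\tau)$ satisfy (8). Let $\sigma(x,t)$ be the point of $I^j$ nearest to $t-\tau(x,t)$. Since $\sigma=0$ for $t\in\partial I^j$, the equation $t=\sigma(w)$ implies $\tau(w)=0$.

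On the compact set $\{|q|\ge1\}$, the continuous function $\min_{u\in E}\langle q(w),u-x\rangle$ is negative. This is clear for interior $x$, and for $x\in\partial E$ we have $q(w)=x$ and may take $u=0$. So the function is less than some $-\varepsilon<0$ on that set. Hence, for $R>0$,

$$S_R(w)=\big\{u\in E:\langle q(w),u-x\rangle\le\max\{R(1-|q(w)|),-\varepsilon\}\big\}$$

is a constraint map. The slack term is borrowed from Bergstrom [22].

Suppose that (2) has a solution for $(S_R,\sigma)$ along a sequence $R\to\infty$, and let $(x,y,t)$ be a limit of these solutions. With $w=(x,t)$ we have $\tau(w)=0$ and $|q(w)|\le1$, so $x$ is interior. If $|q(w)|<1$, the constraint sets at the solutions eventually equal $E$, and $x$ is satiated. If $|q(w)|=1$, they eventually contain any given $u\in E$ with $\langle q(w),u-x\rangle<0$, and so $q(w)\in N(x)$. Both cases contradict (8). □

**Theorem 3.3** *Let $\dim E=n<\infty$, and let $d\ge0$ be an integer with $\dim N(x)\le d$ at every regular point.*

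(i) *If $\Gamma$ is $j$-essential, then $(f,T)$ is $j$-solvable.*

(ii) *If $(f,T)$ is $j$-solvable and $n+j\ge2d+3$, then $\Gamma$ is stably essential.*

*In particular, for $n\ge2d+3$, problem (1) is solvable for every constraint map if and only if $\Gamma$ is essential. In that case $(f,T)$ is $j$-solvable for all $j$.*

*Proof* Put $W=E\times I^j$ and $m=n+j$. We regard $B$ and $\Gamma_x$ as subsets of $\mathbb R^n\times\{0\}\subset\mathbb R^m$, so that $B\subset\operatorname{int}W$. There are four steps.

(I) Suppose that $(f,T)$ is not $j$-solvable, and take $Q$ as in (8). Choose a continuous $\theta:W\to[0,1]$ equal to $1$ on $Q^{-1}(B)$ and to $0$ on $\partial W$. Then

$$s(x,p,t)=Q(x,t)-\theta(x,t)p$$

satisfies (4). At a zero of $s$ we would have $Q\in B$, hence $\theta=1$ and $Q=p\in\Gamma_x$. This is excluded by (8), which proves (i).

(II) Now let $m\ge2d+3$, and suppose that $\Gamma$ is not stably essential. We construct a map $Q$ satisfying (8). By (5), there is a map $s$ without zeros satisfying (4) for $k=j+l$ with $l\ge4$. For $w=(x,t)\in W$ put

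$$s_w(p,v)=s(x,p,t,v),\qquad(p,v)\in\Gamma_x\times I^l.$$

Let $\mathcal H$ be the Banach space of continuous maps $I^l\times[0,1]\to\mathbb R^{m+l}$ that vanish on $I^l\times\{0,1\}$ and whose last $l$ coordinates vanish on $\partial I^l\times[0,1]$. Put $\mathcal B=\mathbb R^m\times C(B,\mathcal H)$. Let $\Omega$ be the set of $(w,z,h)\in W\times\mathcal B$ such that

$$(1-\lambda)(z-p,v)+\lambda s_w(p,v)+h(p)(v,\lambda)\ne0\tag{9}$$

for all $p\in\Gamma_x$, $v\in I^l$ and $\lambda\in[0,1]$. Since $\Gamma$ is compact, $\Omega$ is open.

(III) Fix $w=(x,t)$ and apply Lemma 2.4 with $K=\Gamma_x$. By (4), $s_w\in\mathcal M$. Condition (9) says that $z\notin K$ and that the left side of (9) is a path in $\mathcal M$ from $\iota(z)$ to $s_w$. Every such path arises from exactly one element $h|_K$ of $C(K,\mathcal H)$. Therefore $\Omega_w$ is the preimage of the homotopy fiber of $\iota$ over $s_w$ under the restriction map

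$$\mathbb R^m\times C(B,\mathcal H)\to\mathbb R^m\times C(K,\mathcal H).$$

This linear map has a continuous linear right inverse, by Dugundji's extension theorem. So $\Omega_w$ deformation retracts along segments onto a copy of the homotopy fiber. Hence $\Omega_w$ is nonempty and $(m-1)$-connected.

(IV) For $w\in\partial W$, take $z=w$ and $h=0$. The left side of (9) becomes $(w-(1-\lambda)p,v)$, which is nonzero because $B\subset\operatorname{int}W$. By Lemma 2.3, this selection extends to a continuous selection $w\mapsto(Q(w),h_w)$ on $W$. Setting $\lambda=0$ and $v=0$ in (9) gives $Q(w)\notin\Gamma_x$. Thus (8) holds, and $(f,T)$ is not $j$-solvable. This proves (ii). The final assertions follow from (i) and (ii). □

**Corollary 3.1** *Let $E$ have any dimension. The pair $(f,T)$ is $j$-solvable for all $j$ if and only if its restriction to every polytope of positive dimension in $E$ has a stably essential price graph.*

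*Proof* On a polytope of dimension $n$ we may take $d=n-1$, so Theorem 3.3(ii) applies with $j=n+1$. Combine Theorem 3.3 with Lemma 2.2. □

The next lemma supplies the examples in the rest of this section.

**Lemma 3.1** *Let $\dim E=n<\infty$, and let $K\subset E\times\mathbb S^{n-1}$ be nonempty and closed. Take $D=B$, $T\equiv D$, $Z=\mathbb R^{2n+1}$, $C=\mathbb R_+^{2n+1}$ and*

$$f(x,y,u)=\big(\langle y,x-u\rangle,\ \delta(x,y)(u-x),\ \delta(x,y)(x-u)\big),\tag{10}$$

*where $\delta$ is the distance to $K$. Then $\Gamma=K\cup(\partial E\times B)$.*

*Proof* For interior $x$, condition (3) holds exactly when $\delta(x,y)=0$ and $y=p$. No interior point is satiated, since $\delta(x,y)=0$ implies $y\ne0$. □

The trifunction (10) is continuous, affine in $u$, and zero for $u=x$.

**Theorem 3.4** *Let $d\ge0$ and $n=2d+2$. There is a pair $(f,T)$ as in Lemma 3.1, with $\dim N(x)\le d$ at every regular point, such that (1) is solvable for every constraint map although $\Gamma$ is not essential.*

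*Proof* Put $c=d+1$ and $E=\{(a,b)\in\mathbb R^c\times\mathbb R^c:|a|\le2,\ |b|\le2\}$. Define embeddings of $\mathbb R^c$ in $\mathbb S^{n-1}$ by

$$p_1(v)=\frac{(v,0,\dots,0,1)}{\sqrt{1+|v|^2}},\qquad p_2(v)=-p_1(v).$$

Their images are disjoint. Let $A$ be the compact set of $(a,b,v)\in E\times\mathbb R^c$ such that

$$|v|=(1-|a|)^+,\qquad\text{and}\qquad v=|v|\,b/|b|\ \text{ if }|b|>1.$$

Apply Lemma 3.1 to the disjoint union $K=K_1\cup K_2$, where

$$K_1=\{(a,b,p_1(v)):(a,b,v)\in A\},\qquad K_2=\{(a,b,p_2(v)):(b,a,v)\in A\}.$$

Each fiber of $K_i$ is a point or a $d$-sphere.

(I) *$\Gamma$ is not essential.* Put $s=(a,v)$ on $K_1$ and $s=(v,b)$ on $K_2$. This map has no zero. It satisfies $\langle s,x\rangle>0$ for $x=(a,b)\in\partial E$, and hence for $x$ near $\partial E$. Interpolate linearly between $s$ and $x$ in that neighborhood, and put $s=x$ on $\partial E\times B$. The result satisfies (4) and has no zero.

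(II) *The pair is $0$-solvable.* Suppose that $Q$ satisfies (8) with $j=0$. Let $O=\{(a,b):|a|+|b|\le1\}$. On $E\setminus\operatorname{int}O$ define

$$\hat v(a,b)=(1-|a|)^+\,b/|b|,$$

with value $0$ when $b=0$. This map is continuous because $(1-|a|)^+\le|b|$ there. Moreover $(a,b,\hat v(a,b))\in A$.

So $Q-p_1\circ\hat v$ has no zero on $E\setminus\operatorname{int}O$. It has degree one on $\partial E$, and hence on $\partial O$, where $\hat v(a,b)=b$. In other words, $(a,v)\mapsto Q(a,v)-p_1(v)$ has degree one on $\partial O$.

If $(a,v)\in\partial O$ and $|b|\le1$, then $(a,b,v)\in A$, so $Q(a,b)\ne p_1(v)$. Therefore $(a,v)\mapsto Q(a,0)-p_1(v)$ also has degree one on $\partial O$. By symmetry, $(b,v')\mapsto Q(0,b)-p_2(v')$ has degree $\pm1$ there. The same inequalities show that the homotopy

$$\big((a,v),(b,v')\big)\mapsto\big(Q(a,\lambda b)-p_1(v),\ Q(\lambda a,b)-p_2(v')\big),\qquad0\le\lambda\le1,$$

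has no zero on $\partial(O\times O)$. At $\lambda=0$ it is a product map of degree $\pm1$. So it has a zero at $\lambda=1$, where $p_1(v)=Q(a,b)=p_2(v')$. This is impossible, and Theorem 3.2 completes the proof. □

For semialgebraic data, condition (7) is decidable by the theorems of Carathéodory and Tarski. Prescribing $T$ changes this.

**Theorem 3.5** *Let $n=13$, $E=[-2,2]^n$, $T\equiv B$ and $C=\mathbb R_+^{27}$. No algorithm decides, given a trifunction (10) with $K$ semialgebraic over $\mathbb Q$, whether (1) is solvable for every constraint map.*

*Proof* By [16, Theorem 1.1], there is a fixed triangulated $2$-sphere $\Sigma$ for which the following question is undecidable: does a given simplicial map from a subcomplex of a finite $4$-dimensional complex to $\Sigma$ extend continuously to the whole complex? Attaching the simplicial mapping cylinder turns this into the question whether a finite complex $L\supset\Sigma$ of dimension at most $5$ retracts onto $\Sigma$.

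Fix a rational piecewise linear homeomorphism $\phi=(\phi',\phi_3)$ from $\Sigma$ onto the unit sphere of the $\ell^1$ norm in $\mathbb R^2\times\mathbb R$, sending two vertices $a,b$ to $(0,0,-1)$ and $(0,0,1)$. The question becomes whether $\phi$ extends to a map $L\to\mathbb R^3\setminus\{0\}$.

Write $x'$ for the first two coordinates of $x\in\mathbb R^{13}$. Place $a$ at $0$, $b$ at $2e_n$, and the other vertices of $L$ at rational points in general position in $\{x'=0,\ x_n>0\}\cap\operatorname{int}E$. This set has dimension $11$, so we obtain an embedding of $L$, with $L\cap\partial E=\{b\}$. Let $K$ consist of the $(x,p)\in E\times\mathbb S^{n-1}$ satisfying at least one of the following:

(α) $x=-|x|p$;

(β) $x\in L$ and $p'=0$;

(γ) $x\in\Sigma$ and $\langle p',\phi'(x)\rangle\le0$.

This closed semialgebraic set can be computed from $L$. By Theorem 3.2, it suffices to show that $\phi$ extends exactly when some $Q$ satisfies (8) with $j=0$.

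(I) Let $Q$ satisfy (8). By (α), $|Q(0)|\ne1$. Suppose that $|Q(0)|>1$. Choose a continuous $\theta:E\to[0,1]$ that vanishes near $0$ and equals $1$ where $|Q|\le1$. By (α), $Q(x)+\theta(x)x/|x|$ has no zero. It is a positive multiple of $x$ on $\partial E$, which contradicts Brouwer's theorem. Thus $|Q(a)|<1$, while $|Q(b)|=2$.

By (β), the map $g=(Q',|Q|-1)$ has no zero on $L$. Near $a$ and $b$ we have $g_3\phi_3>0$. Choose a continuous $\chi:\Sigma\to[0,1]$ equal to $1$ at $a,b$ and supported where $g_3\phi_3>0$. The map $(\phi',\chi\phi_3)$ is homotopic to $\phi$ in $\mathbb R^3\setminus\{0\}$. Moreover $g$ is nowhere a negative multiple of it: this follows from the third coordinate where $\chi>0$, and from (γ) where $\chi=0$. So $g|_\Sigma$ is homotopic to $\phi$, and $\phi$ extends by the homotopy extension theorem.

(II) Suppose that $\phi$ extends. Normalize the extension to have $\ell^1$ norm one, and define on $L$

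$$Q_0=\Big(\phi',0,\dots,0,\sqrt{(1+\phi_3)^2-|\phi'|^2}\Big).$$

Then $Q_0(a)=0$, $Q_0(b)=b$ and $\langle Q_0(x),x\rangle\ge0$. Where $|Q_0|=1$ we have $Q_0'=\phi'\ne0$, so the graph of $Q_0$ avoids (β) and (γ).

Extend $Q_0$ continuously to $E$ so that it is the identity on $\partial E$. The inequality $\langle Q_0(x),x\rangle>-|x|$ holds at all $x\ne0$ in some neighborhood of $L$. Let $\theta:E\to[0,1]$ be continuous, equal to $1$ on $L$, and supported in that neighborhood. Then $Q=\theta Q_0+(1-\theta)\,\mathrm{id}$ satisfies the same inequality at all $x\ne0$, and $Q(0)=0$. So its graph also avoids (α), and (8) holds. □

## 4 Applications

For optimization problems, the convexity hypothesis of [4] is necessary.

**Theorem 4.1** *Let $g:D\times E\to Z$ be $C$-continuous and $(-C)$-continuous, and put $f(x,y,u)=g(y,u)-g(y,x)$. Problem (1) is solvable for every $(T,S)\in M$ if and only if each $g(y,\cdot)$ is properly $C$-quasiconvex.*

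*Proof* The trifunction $f$ is $(-C)$-continuous, so Theorem 3.1 applies. Condition (7) says that $x\in\operatorname{co}\{u_1,\dots,u_k\}$ implies $g(y,x)\le g(y,u_i)$ for some $i$. For $k=2$ this is proper $C$-quasiconvexity, and the case $k=2$ gives the others by induction. □

For differentiable convex criteria, $d$ is bounded by the number of parameters. In the next theorem both $E$ and $Z$ may be infinite-dimensional, and $C$ may have empty interior.

**Theorem 4.2** *Let $d\ge0$ and $2d+3\le\dim E\le\infty$. Assume the following for all $x\in E$ and $z^*\in C^*$.*

(i) *$T(x)$ lies in a finite union of affine subspaces of dimension at most $d$.*

(ii) *For $y\in T(x)$, the function $u\mapsto\langle z^*,f(x,y,u)\rangle$ is convex, vanishes at $x$, and is Gateaux differentiable there.*

(iii) *Its derivative at $x$ in each fixed direction is Lipschitz in $y\in T(x)$.*

*Then (1) is solvable for every constraint map if and only if the price graph over every polytope of positive dimension in $E$ is essential. In that case $(f,T)$ is $j$-solvable for all $j$.*

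*Proof* Sufficiency follows from Theorem 3.3(i) and Lemma 2.2.

For necessity, restrict the data to a polytope and let $x$ be regular for the restriction. Denote by $a(z^*,y)$ the gradient at $x$ of the function in (ii), taken in the affine hull of the polytope. Since $x$ is not satiated, convexity shows that for each $y\in T(x)$ some $a(z^*,y)$ is nonzero. By compactness, finitely many $z^*$ suffice.

If (3) holds and $a(z^*,y)\ne0$, then $p=-a(z^*,y)/|a(z^*,y)|$. Hence $N(x)$ is covered by finitely many locally Lipschitz images of subsets of $\mathbb R^d$. Its Hausdorff dimension is at most $d$, and so is its covering dimension [23, Chap. VII].

Suppose now that $(f,T)$ is $0$-solvable. By Lemma 2.2 and Theorem 3.3, it is $j$-solvable for all $j$ on every polytope of dimension at least $2d+3$. Every polytope in $E$ lies in one of these. So $(f,T)$ is $j$-solvable for all $j$, and Corollary 3.1 applies. □

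When $d=0$, the criterion is cohomological.

**Corollary 4.1** *Let $3\le\dim E=n<\infty$, and let $N(x)$ be totally disconnected at every regular point. Problem (1) is solvable for every constraint map if and only if the projection induces a nonzero homomorphism*

$$\check H^n(E,\partial E;\mathbb Z)\to\check H^n(\Gamma,\partial E\times B;\mathbb Z).\tag{11}$$

*Proof* By Theorem 3.3 we must show that $\Gamma$ is essential exactly when (11) is nonzero. If $s$ satisfies (4) and has no zero, the projection is linearly homotopic to $s$ as a map of pairs into $(\mathbb R^n,\mathbb R^n\setminus\{0\})$. So (11) vanishes.

Conversely, let $\beta(x)$ be the distance from $x$ to the set of nonregular points, and put $\widehat\Gamma=\{(x,\beta(x)p):(x,p)\in\Gamma\}$. The map $\Gamma\to\widehat\Gamma$ has convex fibers, so it induces isomorphisms in cohomology by the Vietoris–Begle theorem. The fibers of $\widehat\Gamma\to E$ have dimension at most $0$, so $\dim\widehat\Gamma\le n$ [23, Chap. VI]. If (11) vanishes, Hopf's extension theorem [23, Chap. VIII] extends the projection $\partial E\times\{0\}\to\partial E$ to a map $\widehat\Gamma\to\partial E$. Its pullback to $\Gamma$ satisfies (4) and has no zero. □

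*Remark 4.1* Take $Y=\mathbb R^n$, $Z=\mathbb R$, $C=\mathbb R_+$ and $f(x,y,u)=\langle y,u-x\rangle$. Then (1) is the quasivariational inequality of [8], and $N(x)=\{-y/|y|:y\in T(x)\}$ at regular points. So for $n\ge3$, Corollary 4.1 characterizes the finite-valued upper semicontinuous operators for which that inequality is solvable under every constraint map. Theorem 3.4 with $d=0$ shows that the characterization fails in the plane.

## 5 Stability

We consider small perturbations first, and then deformations along paths.

For the first result, let $X,Y$ be Banach spaces. As in [4], give $M$ the metric $\rho$, the sum of the uniform Hausdorff distances between the parameter maps and between the constraint maps. Let $\psi(T,S)$ be the compact set of first coordinates of solutions of (1).

Let $M_0$ be either $M$ or the set of pairs in $M$ with a prescribed $T$. A connected component of $\psi(T,S)$ is *stable in $M_0$* iff each of its neighborhoods meets $\psi(T',S')$ for all $(T',S')\in M_0$ close enough to $(T,S)$. The following proof adapts Kinoshita's argument [24].

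**Theorem 5.1** *Let $X,Y$ be Banach spaces. If (1) is solvable for every pair in $M_0$, then for every such pair $\psi(T,S)$ has a component that is stable in $M_0$.*

*Proof* Suppose that no component is stable. Components of a compact Hausdorff space have bases of clopen neighborhoods. Hence $\psi(T,S)$ is a finite disjoint union of compact sets $K_i$ with the following property: $K_i$ has an open neighborhood $O_i$ that misses $\psi(T_i,S_i)$ for suitable pairs $(T_i,S_i)\in M_0$ arbitrarily close to $(T,S)$.

Choose continuous $\theta_i:E\to[0,1]$ with disjoint supports, such that $\theta_i$ is supported in $O_i$ and equals $1$ near $K_i$. Form the pointwise Minkowski combination

$$(T',S')=\Big(1-\sum_i\theta_i\Big)(T,S)+\sum_i\theta_i\,(T_i,S_i).$$

It belongs to $M_0$ and can be made arbitrarily close to $(T,S)$. By Lemma 2.1, the nonempty set $\psi(T',S')$ then lies where some $\theta_i=1$. Any of its points belongs to $O_i\cap\psi(T_i,S_i)$ for that $i$, a contradiction. □

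We return to locally convex spaces. Say that $(f,T)$ has the *continuation property* iff, for every constraint map $S$ on $E\times I$, the compact set

$$\Lambda_S=\{(x,t):(x,y)\text{ solves (1) for }S(\cdot,t)\text{ and some }y\}$$

has a connected subset meeting both $E\times\{-1\}$ and $E\times\{1\}$. This is the analogue of Browder's theorem on fixed points [25]. Whether it follows from existence depends on the dimension.

**Theorem 5.2** (i) *Suppose that $2d+3\le\dim E<\infty$ and $\dim N(x)\le d$ at every regular point, or that the hypotheses of Theorem 4.2 hold. If (1) is solvable for every constraint map, then $(f,T)$ has the continuation property.*

(ii) *For every $d\ge0$, the pair in Theorem 3.4, for which $\dim E=2d+2$, is solvable for every constraint map but lacks the continuation property.*

*Proof* We first show that the continuation property is equivalent to $1$-solvability. On a connected subset of $\Lambda_S$ joining the two ends, the function $t-\sigma(x,t)$ has a zero. This gives a solution of (2).

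If there is no such subset, $\Lambda_S$ splits into disjoint compact sets $\Lambda_-$ and $\Lambda_+$, the first missing $\{t=1\}$ and the second missing $\{t=-1\}$. Choose a continuous $\sigma:E\times I\to I$ equal to $1$ on $\Lambda_-$ and to $-1$ on $\Lambda_+$. Then (2) has no solution.

Part (i) now follows from Theorems 3.3 and 4.2. In (ii), the price graph is not essential and $n+1=2d+3$. By Theorem 3.3(ii), the pair is not $1$-solvable. □
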